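# How Many Segments Can We Certify? Sharp Stability Transfer for Treatment-Benefit Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of persistent beneficiary segments of a treatment rule is usually controlled by a sandwich bound, in which the uniform error of the effect estimate appears four times. We show that uniform error is the right quantity in only one of these places. The other three are governed by the error along curves, across walls, and on blocks. This gives a stronger stability theorem, which allows estimated thresholds and overlap trimming and yields four sharp exponents under $L^q$ error. The new error measures can be bounded on held-out data, giving finite-sample confidence intervals for the segment count that are valid for any effect estimator. At smooth effects, three of the four widths are of smaller order than any honest bound on the uniform error, and in dimension $d\ge3$ two are polynomially smaller. For $d\ge 3$ we prove that all four widths are optimal, including their logarithmic factors.

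## 1 Introduction

Thresholding the conditional average treatment effect (CATE) $\tau$ produces a treatment-benefit region, whose components are the groups a policy must handle. Anonymous (2027) measures deployability by the persistent count $\beta_\tau(t,u)$, the number of components of $\{\tau>t\}$ that meet $\{\tau>u\}$. The central result of that paper (Theorem 4) is that $\|\hat\tau-\tau\|_\infty\le a<(u-t)/2$ implies

$$\beta_\tau(t-a,u+a)\le\beta_{\hat\tau}(t,u)\le\beta_\tau(t+a,u-a).\tag{1}$$

Its Corollary 5 and Theorem 6 add estimated thresholds and overlap trimming.

Using (1) requires a value for $a$, and this is costly. Many learners have only mean squared error guarantees. Moreover, a bound on the uniform error that is honest (uniformly valid) over a Hölder class cannot shrink faster at smoother truths (Low, 1997; Genovese & Wasserman, 2008).

One line of work on topological inference combines uniform error with the stability theorem of Cohen-Steiner et al. (2007). It includes estimation rates (Bubenik et al., 2010) and confidence sets (Fasy et al., 2014; Kim et al., 2016). For the CATE, Liu & Neykov (2026) give minimax uniform rates, and Bonvini et al. (2023) estimate level sets under a weighted set-difference loss.

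Another line avoids uniform convergence, through image persistence (Bobrowski et al., 2017; Henneuse, 2024) or through thickness conditions on clusters (Chaudhuri & Dasgupta, 2010; Steinwart, 2015). We borrow the idea of thick connections. These works concern point estimation and do not determine how tight an honest interval for the count can be.

We start from the four ways in which error changes a count. Raising one point can create a segment. Joining two segments requires raising a curve, splitting one requires lowering a wall, and erasing one requires lowering a block. Errors on larger sets are easier to rule out. Such asymmetry recalls the one-sided inference of Donoho (1988).

**Our contribution.** First, we replace the four copies of $a$ in (1) by four separate widths (Theorem 1) and find their sharp orders under $L^q$ error (Corollary 2). Second, we certify the widths from data, without assuming that the estimator is accurate (Theorem 3). Third, we prove matching lower bounds (Theorem 4). For example, take a Lipschitz model with ten covariates and a truth with Lipschitz gradient. Up to logarithms, every honest use of (1) has four widths of order $n^{-1/12}$. The optimal widths are $n^{-1/12}$, $n^{-1/12}$, $n^{-1/10}$ and $n^{-1/7}$.

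## 2 Setup

An observation is $Z=(X,A,Y)$, with binary treatment $A$. Write $e(x)=\mathbb P(A=1\mid X=x)$ and
$$\tau(x)=\mathbb E(Y\mid A=1,X=x)-\mathbb E(Y\mid A=0,X=x).$$
Estimates $\hat\tau,\hat e$ come from a training sample and are treated as fixed. We hold out $n$ further i.i.d. observations. The covariate support $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex, with nonempty interior and diameter one in the maximum norm $|\cdot|$.

Each effect function $f$ is paired with an overlap function $o_f$. In particular, $o_\tau=\min(e,1-e)$ and $o_{\hat\tau}=\min(\hat e,1-\hat e)$. For $t\le u$ and $\varepsilon\le\varepsilon'$, let $\beta_f(t,u;\varepsilon,\varepsilon')$ count the path components of $\{f>t,\ o_f>\varepsilon\}$ that meet $\{f>u,\ o_f>\varepsilon'\}$. For $f=\tau$, this is $\beta_{0,(u-t,\varepsilon'-\varepsilon)}(t,\varepsilon)$ in Anonymous (2027). We omit the overlap arguments when there is no trimming.

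The count is monotone: enlarging the outer set or shrinking the inner set cannot increase it.

**Notations.** Let $\operatorname{osc}_f(\rho)=\sup_{|x-y|\le\rho}|f(x)-f(y)|$. Fix $L\ge1$ and exponents
$$0<\gamma\le1\le\kappa\le2,\qquad\gamma<\kappa.$$
The class $\mathcal H_\gamma$ consists of functions with $|f(x)-f(y)|\le L|x-y|^\gamma$. Its subclass $\mathcal F_1$ consists of the $L$-Lipschitz members. For $\kappa>1$, $\mathcal F_\kappa$ consists of the members whose gradient is $(\kappa-1)$-Hölder with constant $L$ and vanishes on $\partial\mathcal X$; Remark 1 relaxes this boundary condition. Positive constants $c,C$ depend only on fixed model parameters.

## 3 Framework

### 3.1 Errors on Points, Curves, Walls and Blocks

At scale $\rho\in(0,1]$ we use four kinds of *$k$-sets*. When $d=2$, the labels $1$ and $d-1$ are kept distinct.

- A *point* ($k=0$) is a singleton.
- A *curve* ($k=1$) is a compact connected set of diameter $\rho$.
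- A *block* ($k=d$) is a set $K_\rho(x)=(1-\rho)x+\rho\mathcal X$ with $x\in\mathcal X$. It contains $x$ and lies in $\mathcal X$.
- A *wall* ($k=d-1$) is a closed subset $W$ of a block $K$ such that $K\setminus W$ is a disjoint union of two relatively open sets, each with at most half the volume of $K$.

For an error function $F$, define
$$\Delta_k(F,\rho)=\inf\{a\ge0:\ \{F>a\}\text{ contains no $k$-set at scale }\rho\}.$$
All four quantities are at most $\|F\|_\infty$. A single spike of diameter below $\rho$ has $\Delta_1=0$, whatever its height.

The price of working at scale $\rho$ is a local linearization error. Let $\omega_f(\rho)$ be the infimum of
$$\sup_{|x-y|\le2\rho}|f(y)-f(x)-v(x)\cdot(y-x)|$$
over continuous vector fields $v$ that vanish within distance $\rho$ of $\partial\mathcal X$, and put $\omega_f(0)=0$. Then

$$\omega_f(\rho)\le\operatorname{osc}_f(2\rho),\qquad \omega_f\le\omega_g+2\|f-g\|_\infty,\qquad \omega_f(\rho)\le C\rho^\kappa\ \text{ for }f\in\mathcal F_\kappa.\tag{2}$$

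For the last bound with $\kappa>1$, take $v=\nabla f$ and cut it off within distance $2\rho$ of the boundary, where $|\nabla f|\le C\rho^{\kappa-1}$.

**Remark 1.** *Suppose the gradient does not vanish on the boundary, but $\tau\le t_0$ there and all relevant thresholds exceed $t_1>t_0$. Compose both effect functions with a smooth, nondecreasing, 1-Lipschitz map that is constant below $t_0$ and is the identity above $t_1$. This restores the boundary condition, preserves the relevant counts, and increases no $\Delta_k$.*

### 3.2 Certification Layer

We bound the $\Delta_k$ on the held-out sample under the following model.

**Assumption 1** (Validation model). *The support is $[0,1]^d$, the covariate density lies in $[1/B,B]$, $\tau\in\mathcal H_\gamma$, and $|\hat\tau|\le B$. A score $\xi=\xi(Z)$ satisfies $|\xi|\le B$ and $|\mathbb E(\xi\mid X)-\tau(X)|\le b_n$. If trimming is used, $e$ is continuous and $\|\hat e-e\|_\infty\le c_n$. The numbers $\gamma,L,B,b_n,c_n$ are known.*

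In a trial with bounded outcomes and overlap, the inverse-probability score has $b_n=0$. For the doubly robust score of Kennedy (2023), $b_n$ bounds a product of nuisance errors.

Let $R_i=\xi_i-\hat\tau(X_i)$, let $C_*=C_*(d,B)$ be a large constant, and set
$$s=\max\{4d,\lceil(\log n)^{1/(d-1)}\rceil\},\qquad N=(2d+3)s^{d-1},\qquad\theta=(100d^2B^4)^{-1}.$$

**Checks.** A check has a type $k$, a tolerance $a\in[1/n,1]$ with $a\ge16b_n$, and a side length $\ell$. Both $a$ and $\ell$ are powers of two. Let $h$ be the largest power of two with $Lh^\gamma\le a/16$. Divide the cube into *boxes* of side $\ell\ge h$, and the boxes into *cells* of side $h$.

In each box, use the first $\nu=\lfloor n\ell^d/(2B)\rfloor$ observations to compute the mean residual $M$ and
$$T=\binom\nu2^{-1}(\ell/h)^d\sum_{i<j}R_iR_j\mathbf 1\{X_i,X_j\text{ share a cell}\}.$$
The statistic $T$ is a local version of those used for adaptive $L^2$ confidence balls (Robins & van der Vaart, 2006). We run every check that satisfies $n\ell^d\ge C_*\log n$, $\rho\le1/\log n$, and the requirement in the table.

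| Type | Requirement | Flag a box when | Scale $\rho$ |
|---|---|---|---|
| Point | $\ell=h$ and $na^2h^d\ge C_*\log n$ | $\lvert M\rvert>a/2$ | $0$ |
| Curve | $\ell=h$ and $na^2h^d\ge C_*$ | $\lvert M\rvert>a/2$ | $N\ell$ |
| Wall | $na^2h^{d/2+1}\ell^{d/2-1}\ge C_*$ | $T>\theta a^2h/\ell$ | $(s+1)\ell$ |
| Block | $na^2\ell^d\ge C_*\log n$ | $\lvert M\rvert>a/2$ | $2\ell$ |

A check fails if some box has fewer than $\nu$ observations or if $\operatorname{osc}_{\hat\tau}(h)>a/8$. Otherwise, a point or block check passes if no box is flagged. A curve or wall check passes if every *cluster*, meaning a collection of at most $N$ closed boxes with connected union, has fewer than $\theta N$ flags. For fixed $d$, the number of clusters is polynomial in $n$.

**From checks to an interval.** For each type $k$, select the passing check that minimizes $w_k=2a+2\omega_{\hat\tau}(\rho)$. Let $\bar\rho$ be the largest selected scale and put $\eta=c_n+\operatorname{osc}_{\hat e}(2\bar\rho)$. Report
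$$\underline\beta=\beta_{\hat\tau}(t-w_1,u+w_d;\varepsilon-\eta,\varepsilon'+\eta),\qquad \overline\beta=\beta_{\hat\tau}(t+w_{d-1},u-w_0;\varepsilon+\eta,\varepsilon'-\eta),$$
provided that every type has a passing check, $u-t\ge\max\{w_0+w_{d-1},L(2\bar\rho)^\gamma\}$, and $\varepsilon'-\varepsilon\ge2\eta$. Otherwise report $[0,\infty]$. Without trimming, the overlap arguments and their condition are dropped.

## 4 Theoretical Development

Section 4.1 treats deterministic stability, Section 4.2 analyzes the certification layer, and Section 4.3 proves its optimality. All proofs are in Appendix A.

### 4.1 Stability Transfer with Four Widths

**Theorem 1.** *Let $f,o_f,g,o_g$ be bounded, with $g,o_g$ lower semicontinuous. Take $\rho_0=0$ and $0<\rho_1,\rho_{d-1},\rho_d\le\bar\rho\le1$. Suppose that*
$$\begin{aligned}w_k&>\Delta_k(g-f,\rho_k)+2\omega_f(\rho_k),&&k=0,1,\\ w_k&>\Delta_k(f-g,\rho_k)+2\omega_f(\rho_k),&&k=d-1,d,\end{aligned}\tag{3}$$
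*and that $|o_f(x)-o_g(y)|\le\eta$ whenever $|x-y|\le2\bar\rho$. If $u-t\ge\max\{w_0+w_{d-1},\operatorname{osc}_g(2\bar\rho)\}$ and $\varepsilon'-\varepsilon\ge2\eta$, then*
$$\beta_f(t-w_1,u+w_d;\varepsilon-\eta,\varepsilon'+\eta)\le\beta_g(t,u;\varepsilon,\varepsilon')\le\beta_f(t+w_{d-1},u-w_0;\varepsilon+\eta,\varepsilon'-\eta).$$

Taking $(f,g)=(\tau,\hat\tau)$ gives a bound for the plug-in count. For continuous functions and small enough scales, any $w_k>\|\hat\tau-\tau\|_\infty$ and $\eta>\|\hat e-e\|_\infty$ are allowed. Thus (1) and its trimmed version are the zero-scale case. The theorem holds at all thresholds at once, so it applies at an estimated capacity threshold $\hat t_p$. Recentering at the true threshold $t_p$ adds $|\hat t_p-t_p|$ to each width.

Positive scales can give polynomial improvements.

**Corollary 2.** *Let $\mathcal X=[0,1]^d$, with covariate density in $[1/B,B]$, and let $1\le q<\infty$. Suppose $f\in\mathcal F_\kappa$, $g\in\mathcal H_\gamma$ and $\|f-g\|_{L^q(P_X)}\le r$. For small $r$, condition (3) holds with scales tending to zero and*
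$$w_k=Cr^{\,q/\{q+k/\kappa+(d-k)/\gamma\}},\qquad k=0,1,d-1,d.$$
*For large $L$, the sandwich can fail if any one of these exponents is increased.*

*Suppose also that $(f,g)=(\tau,\hat\tau)$, that $P_X(\tau>t_p)=p$, and that $\tau(X)$ has a density bounded below near $t_p$. Then the held-out empirical upper $p$-quantile $\hat t_p$ of $\hat\tau$ satisfies*
$$|\hat t_p-t_p|=O_p(r^{q/(q+1)}+n^{-1/2}).$$

Converting $L^q$ error to uniform error and applying (1) would give the $k=0$ exponent in all four places. Since $r^{q/(q+1)}\le C\min_kw_k$, estimating the threshold preserves the improvement, up to the term $n^{-1/2}$.

### 4.2 Certified Segmentation

Let
$$D=2+\frac{d+2}{2\gamma}+\frac{d-2}{2\kappa},$$
and define
$$r_0=\Big(\frac{\log n}n\Big)^{\frac\gamma{2\gamma+d}},\quad r_1=n^{-\frac\gamma{2\gamma+d}},\quad r_{d-1}=\Big(\frac{(\log n)^{\frac{d-2}{2(d-1)}}}n\Big)^{\frac1D},\quad r_d=\Big(\frac{\log n}n\Big)^{\frac\kappa{2\kappa+d}}.$$
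For $d\ge3$ we have $2+d/\kappa<D<2+d/\gamma$, so $r_d\ll r_{d-1}\ll r_1\ll r_0$.

**Theorem 3.** *Under Assumption 1, for $n\ge n_0(d,B)$, the following hold with probability at least $1-1/n$.*

*(i) Simultaneously for all $t\le u$ and $\varepsilon\le\varepsilon'$,*
$$\underline\beta\le\beta_\tau(t,u;\varepsilon,\varepsilon')\le\overline\beta.$$

*(ii) Fix $\lambda,C_0>0$. If $\tau\in\mathcal F_\kappa$, $\|\hat\tau-\tau\|_\infty+b_n\le C_0r_d$, and $n$ is large enough, then $w_k\le Cr_k$ for each $k$. Moreover, whenever $u-t\ge\lambda$ and $\varepsilon'-\varepsilon\ge4\eta$,*
$$\begin{aligned}\underline\beta&\ge\beta_\tau(t-Cr_1,\ u+Cr_d;\ \varepsilon-2\eta,\varepsilon'+2\eta),\\ \overline\beta&\le\beta_\tau(t+Cr_{d-1},\ u-Cr_0;\ \varepsilon+2\eta,\varepsilon'-2\eta).\end{aligned}$$

Part (i) needs no consistency of $\hat\tau$, no tameness and no margin condition. It applies at whichever threshold is deployed. In particular, the true segment count is certified to be within budget whenever $\overline\beta$ is.

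Part (ii) is adaptive, since the layer does not use $\kappa$. When $b_n=0$, its accuracy condition is met with high probability by local polynomial regression of the scores on a training sample of comparable size (Stone, 1982). If the true count is locally constant and $c_n\to0$, the interval eventually contains only the true value.

### 4.3 Optimality of the Four Widths

Consider a trial with $X$ uniform on $[0,1]^d$, $e\equiv1/2$, $Y\in\{-1,1\}$, and $\mathbb E(Y\mid X,A)=(A-\frac12)\tau(X)$, where $|\tau|\le1$. Here $\xi=2(2A-1)Y$ is an unbiased score.

**Theorem 4.** *Let $d\ge3$, fix $0<t<u<1/2$, and let $L$ be large enough. Put $w^*=\min\{t,u-t,1/4\}/3$. There is $c>0$ with the following property for all large $n$. Let $[\underline\beta,\overline\beta]$ be any interval computed from $n$ observations that covers $\beta_\tau(t,u)$ with probability at least $0.9$ for every $\tau\in\mathcal H_\gamma$ in this trial. Choose any $k\in\{0,1,d-1,d\}$, set $w_k=cr_k$, and set the other three widths to $w^*$. Then, for some $\tau\in\mathcal F_\kappa$,*
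$$\mathbb P_\tau\big\{\underline\beta\ge\beta_\tau(t-w_1,u+w_d)\ \text{ and }\ \overline\beta\le\beta_\tau(t+w_{d-1},u-w_0)\big\}\le0.2.$$
*For $d=2$, the same holds with $r_1$ and $r_{d-1}$ replaced by $(n\log n)^{-\gamma/(2\gamma+2)}$.*

For $d\ge3$, no width in Theorem 3 can therefore be improved, even by letting the other three stay constant. The case $k=0$ also shows that an honest bound on $\|\hat\tau-\tau\|_\infty$ cannot be $o_p(r_0)$ uniformly on $\mathcal F_\kappa$. Hence (1) cannot certify any of the other three rates.

The proof hides a tunnel or a wall along a random graph. For tunnels, we adapt the unpredictable paths of Benjamini et al. (1998) and Häggström & Mossel (1998), which Arias-Castro et al. (2008) used for detection. For walls, we construct a random hypersurface and center the perturbation around it. Intersections are controlled by a moment argument in the spirit of local nondeterminism (Berman, 1973).

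## 5 Discussion

Certifying a segment count involves four tasks: excluding unseen segments, showing that segments are separate, showing that a segment is connected, and showing that it exists. For $d\ge3$ these have the four distinct optimal rates $r_0,r_1,r_{d-1},r_d$.

The gains use geometry that (1) does not need, namely a convex support and regularity of one of the two functions. They occur at truths smoother than the model guarantees. We do not claim that the overlap shift $\eta$ is optimal, and a logarithmic gap remains for $d=2$. The constants in the layer were chosen for the proofs, and we have not evaluated it empirically.

## A Proofs

We need three lemmas. The first thickens paths, the second locates walls on a grid, and the third hides graphs in noise.

**Lemma 1.** *If $\omega>\omega_f(\rho)$, there is a continuous $S:\mathcal X\to\mathcal X$ with $|S(x)-x|\le\rho$ such that:*

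*(a) $f>f(x)-\omega$ on the segment $[x,S(x)]$ and on $K_\rho(S(x))$;*

*(b) $f(S(x))>f(z)-2\omega$ whenever $|z-x|\le\rho$.*

*Proof.* Choose an admissible field $v$ with remainder at most $\omega'<\omega$, and choose $\iota>0$ with $d\rho\iota<\omega-\omega'$. Set
$$S(x)_i=x_i+\rho\max\{-1,\min\{1,v_i(x)/\iota\}\}.$$
Since $v$ vanishes near the boundary, $S(x)\in\mathcal X$. We have
$$v(x)\cdot(S(x)-x)\ge\max\{0,\ \rho\|v(x)\|_1-d\rho\iota\},$$
while $|v(x)\cdot y|\le\rho\|v(x)\|_1$ for $|y|\le\rho$. So the affine function $y\mapsto v(x)\cdot(y-x)$ is at least $-d\rho\iota$ on the sets in (a). Its value at $S(x)$ is at least its value at $z$ minus $d\rho\iota$. All these points are within $2\rho$ of $x$, so the remainder bound gives both claims. ∎

**Lemma 2.** *Let boxes have side $\ell=mh$, and let $s\ge4d$ be any integer. Given a wall $W\subset[0,1]^d$ at scale $(s+1)\ell$, call a box heavy if at least $m^{d-1}/(40d)$ of its closed cells meet $W$. Then some connected collection of at most $(2d+3)s^{d-1}$ boxes contains at least $3s^{d-1}/(32d)$ heavy boxes.*

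*Proof.* Consider a two-coloring of a rectangular grid with $V$ sites, sides at most $b$, and $E$ bichromatic edges. For independent uniform sites $x,y$,
$$\mathbb P(x,y\text{ have different colors})\le bE/V.\tag{4}$$
Indeed, the path from $x$ to $y$ that changes one coordinate at a time uses any given edge with probability at most $b/V$.

**Coloring the boxes.** Write $K\setminus W=D_0\sqcup D_1$ as in the definition of a wall. The block $K$ contains a cubical array of $s^d$ boxes occupying at least $3/4$ of its volume. Each $D_i$ therefore occupies at most $2/3$ of the array.

Color a cell $1$ if it lies in $D_1$, and $0$ otherwise. Of two adjacent cells with different colors, at least one meets $W$. In a box that is not heavy, (4) shows that the minority color has frequency at most $1/20$. Also, at most $1/20$ of its cells meet $W$. So at least $9/10$ of that box lies in one $D_i$, and we give the box color $i$.

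Adjacent boxes that are not heavy receive the same color, because the right side of (4) for their union is at most $1/10$. Each color has so far been given to at most $\frac{20}{27}s^d$ boxes. We can thus color the heavy boxes so that both colors have frequency at least $1/4$. Every bichromatic edge of the array then has a heavy endpoint.

**Connecting the edges.** We use the cycle-space argument of Timár (2013). Link two bichromatic edges if they lie in a common unit square, and let the resulting connected classes have sizes $n_i$. Each class meets every unit square, and hence every cycle, in an even number of edges. It is therefore the bichromatic edge set of some coloring $\chi_i$. Sites with different original colors differ under some $\chi_i$.

Call a class *outer* if it touches the outer layer of the array. For any other class, normalize $\chi_i=0$ on that layer, and let $e_i$ count the slices $\{x_1=j\}$ containing an edge of the class. A site with $\chi_i=1$ lies in one of these slices. It also lies on one of at most $n_i$ lines in direction $1$ that contain an edge of the class. So there are at most $n_ie_i$ such sites. Applying (4) to the outer classes gives
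$$\frac38\le s^{1-d}\sum_{\rm outer}n_i+2s^{-d}\sum_{\rm other}n_ie_i.$$

By averaging, there is a slice such that the classes touching it or the outer layer have at least $3s^{d-1}/16$ edges in total. Start with that slice and the outer layer. Add the endpoints of $\lceil3s^{d-1}/16\rceil$ of these edges, following links so that the union of boxes stays connected. This uses at most $(2d+3)s^{d-1}$ boxes. Each heavy box is an endpoint of at most $2d$ edges, which gives the count. ∎

**Lemma 3.** *Let $k\in\{1,d-1\}$, let $s\ge1$ be an integer, and let $m=2^J\ge1$. For $d\ge3$, put $\Lambda=1$ if $k=1$ and $\Lambda=m^{d-2}$ if $k=d-1$. For $d=2$, put $\Lambda=(J+1)^2$. There are a random continuous $\Gamma:\mathbb R^k\to\mathbb R^{d-k}$ with $|\Gamma|\le Cm$ and a random $C$-Lipschitz $H:\mathbb R^k\times\mathbb R^{d-k}\to[-1,1]$ such that:*

*(a) $H(y,z)=0$ unless $|y|\le2sm$ and $|z-\Gamma(y)|\le C$;*

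*(b) $H(y,\Gamma(y))\ge0$ for all $y$, and $H(y,\Gamma(y))\ge1/2$ for $|y|\le sm$;*

*(c) for an independent copy $H'$, a deterministic weight $0\le\pi\le1$, and $\zeta^2\Lambda\le c$,*
$$\mathbb E\exp\Big(\zeta\int\pi HH'\Big)\le\exp(C\zeta^2\Lambda s^k).$$

*Proof.* In the three cases, respectively, take
$$\sigma_j=2^{3j/4},\qquad\sigma_j=2^{3j/2}m^{-1/2},\qquad\sigma_j=2^j/(J+1).$$
In each case,
$$\sum_{j=0}^J\sigma_j2^{-j}\le C,\qquad\sum_{j=0}^J2^{jk}\sigma_j^{-(d-k)}\le C\Lambda.\tag{5}$$

Let $U,U_0,\dots,U_J$ be independent multilinear interpolations of i.i.d. uniform $[-1,1]^{d-k}$ coefficients on $\mathbb Z^k$. Set
$$\Phi(y)=\sum_{j=0}^J\sigma_jU_j(y/2^j),\qquad\Gamma=\Phi+2^{k+1}U,\qquad G(y,z)=(1-|z-\Gamma(y)|)_+.$$
By (5), these functions are $C$-Lipschitz and $|\Gamma|\le Cm$. At every $y$, the nearest node has interpolation weight at least $2^{-k}$. Conditioning on the other coefficients of $U$ shows that $\mathbb E(G\mid\Phi)\le1/2$.

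Take a 1-Lipschitz cutoff $0\le\chi\le1$ that equals one for $|y|\le sm$ and zero for $|y|\ge2sm$. Then
$$H=\chi(y)\{G-\mathbb E(G\mid\Phi)\}$$
satisfies (a) and (b).

**Reduction to intersections.** Condition on $\Phi$ and on the entire second copy. For a unit lattice cube $Q\subset[-2sm,2sm]^k$, the integral of $\pi HH'$ over $Q\times\mathbb R^{d-k}$ is centered and bounded by $C$. It depends only on the coefficients of $U$ at the corners of $Q$. It vanishes unless $|\Phi-\Phi'|\le C_1$ at the lowest corner of $Q$, for a constant $C_1$.

Call a lattice point of $[-2sm,2sm]^k$ a *hit* if $|\Phi-\Phi'|\le C_1$ there, and let $I$ be the number of hits. The integrals are independent within each of the $2^k$ parity classes of cubes. Hölder's inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big(\zeta\int\pi HH'\Big)\le\mathbb E\exp(C\zeta^2I).$$

**Moments of $I$.** Condition on $\Phi'$. Fix lattice points $y_1,\dots,y_i$, and let $y$ be at distance $\delta\ge2$ from this set, with $\delta=\infty$ if $i=0$. Let $j\le J$ be maximal with $2^{j+1}\le\delta$. The level-$j$ node nearest to $y$ has weight at least $2^{-k}$ at $y$ and weight zero at $y_1,\dots,y_i$. Conditioning on all other coefficients gives
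$$\mathbb P(y_1,\dots,y_i,y\text{ are hits})\le C\sigma_j^{-(d-k)}\,\mathbb P(y_1,\dots,y_i\text{ are hits}).$$

At most $Ci2^{jk}$ points $y$ correspond to a given $j<J$, at most $Cs^k2^{Jk}$ correspond to $j=J$, and at most $3^ki$ have $\delta<2$. Summing and using (5), we obtain $\mathbb EI^{i+1}\le C\Lambda(s^k+i)\,\mathbb EI^i$. The negative binomial series now yields
$$\mathbb Ee^{xI}\le(1-C\Lambda x)^{-s^k}\qquad\text{for }0\le x<1/(C\Lambda),$$
which proves (c). ∎

### A.1 Proofs for Section 4.1

**Proof of Theorem 1.** For $k\ne0$, write $w_k=a_k+2\omega_k$, where $a_k$ exceeds the relevant $\Delta_k$ and $\omega_k>\omega_f(\rho_k)$. Let $S_k$ be the corresponding map from Lemma 1. Put
$$U=\{g>t,\ o_g>\varepsilon\},\qquad V=\{g>u,\ o_g>\varepsilon'\}.$$
Let $(U^-,V^-)$ and $(U^+,V^+)$ be the pairs of sets defining the lower and upper bounds.

Both overlap functions vary by at most $2\eta$ over distance $2\bar\rho$. Hence the $2\bar\rho$-neighborhood in $\mathcal X$ of any point of $V$ lies in $U$. This neighborhood is convex. The set $U$ and its path components are relatively open.

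**Upper bound.** We have $V\subset V^+\subset U^+$. It suffices to show that points $x,x'\in V$ joined by a path $P:[0,1]\to U^+$ lie in one component of $U$.

Consider the blocks $K(z)=K_{\rho_{d-1}}(S_{d-1}(P(z)))$. By Lemma 1(a), $f>t+a_{d-1}$ on each of them. They lie within $2\bar\rho$ of the path, so also $o_g>\varepsilon$ on them.

Let $G$ be the component of $U$ containing $x$, and suppose $x'\notin G$. Then $K(0)\subset G$ and $K(1)\cap G=\emptyset$. By continuity, $G$ occupies exactly half the volume of some $K(z)$. The set $W=\partial G\cap K(z)$, with boundary taken relative to $\mathcal X$, is then a wall. It is disjoint from $U$, so $g\le t$ and $f-g>a_{d-1}$ on $W$. This contradicts the choice of $a_{d-1}$.

**Lower bound.** Let $x\in V^-$. On $K_{\rho_d}(S_d(x))$ we have $f>u+a_d$ and $o_g>\varepsilon'$. Some $y$ in this block has $f(y)-g(y)\le a_d$, so $y\in V$. By Lemma 1(a), the polygonal path from $x$ through $S_d(x)$ to $y$ stays in $U^-$.

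It remains to show that two such points $y,y'$, if joined by a path $P$ in $U$, are also joined in $U^-$. After adding an excursion inside $K_{\rho_1}(y)\subset U$, we may assume that $P$ has diameter at least $\rho_1$.

Each point $x$ of $P$ then lies on a subpath of diameter exactly $\rho_1$. This subpath contains a point $z$ with $g(z)-f(z)\le a_1$. Lemma 1(b) gives
$$f(S_1(x))>f(z)-2\omega_1>t-w_1.$$
Also $o_f(S_1(x))>\varepsilon-\eta$, so $S_1\circ P$ lies in $U^-$. By Lemma 1(a), so do $[y,S_1(y)]$ and $[y',S_1(y')]$. ∎

**Proof of Corollary 2.** For small $a$, let $h$ be the largest power of two with $2Lh^\gamma\le a/2$. Let $\rho\asymp a^{1/\kappa}$ be a multiple of $h$. A $k$-set at scale $\rho$ meets at least $c(\rho/h)^k$ cells. This is immediate for points, curves and blocks, and follows for walls from Lemma 2 with $m=1$.

If $|f-g|>a$ on such a set, then $|f-g|>a/2$ on these cells. Hence
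$$r^q\ge ca^q\rho^kh^{d-k}\ge ca^{q+k/\kappa+(d-k)/\gamma}.$$
Take $a$ just large enough to violate this. Then $\Delta_k\le a$, and $\omega_f(\rho)\le Ca$ by (2), which proves (3). Sharpness is proved at the end of Section A.3.

For the threshold, put $a=r^{q/(q+1)}$. Markov's inequality gives $P_X(|\hat\tau-\tau|>a)\le a$. Therefore, for all $t$,
$$P_X(\tau>t+a)-a\le P_X(\hat\tau>t)\le P_X(\tau>t-a)+a.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical version of the middle term has uniform error $O_p(n^{-1/2})$. The density lower bound then forces it to cross $p$ within $O_p(a+n^{-1/2})$ of $t_p$. ∎

### A.2 Proof for Section 4.2

**Proof of Theorem 3.** Write $F=\tau-\hat\tau$ and $\bar R_Q=\mathbb E(R\mid X\in Q)$. Fix a check. It has at most $n$ boxes. By Chernoff's bound, all of them contain at least $\nu$ observations, except with probability $n^{-2}$. Conditionally on the box labels, the selected observations are independent and follow the conditional laws in their boxes.

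**A single box.** For a check based on $M$, call a box *bad* if $|\mathbb EM|\ge3a/4$ and *good* if $|\mathbb EM|\le a/4$. For a wall check, put $m=\ell/h$ and $\sigma=\theta a^2/m$, and call a box bad if $\mathbb ET\ge2\sigma$ and good if $\mathbb ET\le\sigma/2$. A *mistake* is an unflagged bad box or a flagged good box.

For checks based on $M$, Hoeffding's inequality bounds the probability of a mistake by $2\exp(-cna^2\ell^d)$.

For a wall check, the conditional cell probabilities $p_Q$ lie in $[B^{-2}m^{-d},B^2m^{-d}]$, and
$$\mathbb ET=m^d\sum_Qp_Q^2\bar R_Q^2.\tag{6}$$
The variance formula for a U-statistic gives
$$\operatorname{Var}T\le\frac{Cm^{2d}}\nu\sum_Qp_Q^3\bar R_Q^2+\frac{Cm^{2d}}{\nu^2}\sum_Qp_Q^2\le C\Big(\frac{\mathbb ET}\nu+\frac{m^d}{\nu^2}\Big).$$
A mistake requires $|T-\mathbb ET|\ge\max(\sigma,\mathbb ET)/2$. The requirement in the table gives $\nu\sigma\ge cC_*m^{d/2}$. By Chebyshev's inequality, a mistake has probability at most $C/C_*$.

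**All boxes.** For large $C_*$, a point or block check makes no mistakes, except with probability $n^{-2}$.

For curves and walls we use a Peierls count. Mistakes are independent, each with probability at most some $\delta$ that tends to zero as $C_*$ grows. The graph of touching boxes has bounded degree, so there are at most $nC^N$ clusters. The probability that some cluster contains at least $\theta N$ mistakes is thus at most $n(2C)^N\delta^{\theta N}$. Since $N\ge\log n$, this is below $n^{-2}$ for large $C_*$.

There are $O(\log^2n)$ checks. With probability at least $1-1/n$, none of these exceptional events occurs, and we work on that event.

**Part (i).** We claim that a passing check implies $\Delta_k(\pm F,\rho)\le a$. For such a check, $F$ varies by at most $3a/16$ on each cell. Suppose that $F>a$ on a $k$-set; the case $-F>a$ is symmetric. Every cell meeting the set then has $\bar R_Q\ge3a/4$.

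- A point lies in a bad box, and a block contains one. That box is flagged.
- A curve of diameter $N\ell$ meets a connected collection of $N$ boxes, all bad.
- For a wall, (6) shows that each heavy box has $\mathbb ET\ge9a^2/(640dB^4m)\ge2\sigma$. Lemma 2 gives a cluster with at least $3s^{d-1}/(32d)\ge2\theta N$ bad boxes.

In the last two cases, some cluster has at least $\theta N$ flags. Every case contradicts passing, which proves the claim. Part (i) now follows from Theorem 1 with $(f,g)=(\hat\tau,\tau)$.

**Part (ii).** Put $\epsilon_n=\|F\|_\infty+b_n\le C_0r_d$. Suppose that $\epsilon_n\le a/32$ and, for a wall check, that $B^2\epsilon_n^2\le\sigma/2$. Then $a\ge16b_n$, $\operatorname{osc}_{\hat\tau}(h)\le a/8$, and all boxes are good. Such a check passes.

For type $k$, take $a$ within a factor two of a large constant times $r_k$. Take $\ell\asymp a^{1/\kappa}$ for blocks and $\ell\asymp a^{1/\kappa}/s$ for walls. The requirements in the table hold, since for walls
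$$na^2h^{d/2+1}\ell^{d/2-1}\asymp na^Ds^{-(d-2)/2}.$$
They imply $n\ell^d\ge C_*/a^2\ge C_*\log n$. Because $\gamma<\kappa$, for large $n$ we also have $\ell\ge h$ and $\rho\le Ca^{1/\kappa}\le1/\log n$.

Only the condition $B^2\epsilon_n^2\le\sigma/2$ remains. With $x=1/\gamma-1/\kappa>0$, we have $\sigma\asymp sa^{2+x}$ and $D=2+d/\kappa+x(d+2)/2$. If $\kappa>1$, then
$$\frac{2+x}{D}<\frac2{2+d/\kappa},$$
so $r_d^2=o(\sigma)$. If $\kappa=1$, then $\sigma\asymp(s^d/n)^{2/(d+2)}$, and $r_d^2=o(\sigma)$ because $s^d/\log n\to\infty$.

All four checks therefore pass. By (2), $w_k\le2a+C\rho^\kappa+4\epsilon_n\le Cr_k$. Finally, monotonicity lets us replace $(\hat\tau,\hat e)$ by $(\tau,e)$ in $\underline\beta$ and $\overline\beta$, at additional shifts $\epsilon_n\le Cr_k$ and $c_n\le\eta$. ∎

### A.3 Proof for Section 4.3

**Proof of Theorem 4.** Compare a fixed effect $\tau_0$ with the mixture over effects $\tau_0+\vartheta$, where $\vartheta$ is random. For one observation, the likelihood ratios of two perturbations have inner product $1+\int\vartheta\vartheta'/(4-\tau_0^2)$. Hence the chi-square divergence of the mixture satisfies
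$$1+\chi^2\le\mathbb E\exp\Big(n\int\frac{\vartheta\vartheta'}{4-\tau_0^2}\Big),\tag{7}$$
where $\vartheta'$ is an independent copy. In each case we make $\chi^2\le0.04$, so the total variation distance is at most $0.1$. An event with probability at least $0.9$ under one law then has probability at least $0.8$ under the other.

Center the cube at the origin and write $x=(x_1,x')$. Put $a=cr_k$ and $h=a^{1/\gamma}$. We use
$$\tau_0(x)=\phi(x_1)\psi(x'),\qquad0\le\phi\le3/4,$$
where both factors vanish near the boundary and $\psi\ge0$ is radially nonincreasing with $\psi(0)=1$. At positive thresholds, $\tau_0$ has the same counts as $\phi$. Except for walls, $\psi=1$ on a fixed neighborhood of the origin.

The profiles below are monotone between the specified pieces. They can be chosen with uniformly bounded $\kappa$-Hölder norms. All perturbations have uniformly bounded $\gamma$-Hölder norms. So for large $L$ and $n$, we have $\tau_0\in\mathcal F_\kappa$ and all effects belong to the model.

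**Points.** Let $\phi$ have a single plateau of height $u-a$ on $[-1/8,1/8]$. Then $\beta_{\tau_0}(t+w^*,u-a/2)=0$. Add a smooth bump of height $2a$ and radius $h$, at a uniformly chosen one of $\asymp h^{-d}$ disjoint positions on the plateau.

By (7), $\chi^2\le Ch^d\exp(Cna^2h^d)$, which tends to zero for small $c$. Every alternative has count at least one. Thus $\overline\beta\ge1$ with probability at least $0.8$ under $\tau_0$.

**Blocks.** Let the plateau have height $u$, so $\beta_{\tau_0}(t,u)=0$. Use smooth bumps of height $a$ and radius $\rho=a^{1/\kappa}$. These alternatives belong to $\mathcal F_\kappa$, and $\chi^2\le C\rho^d\exp(Cna^2\rho^d)\to0$ for small $c$.

Under some alternative $\tau$, we therefore have $\underline\beta\le0$ with probability at least $0.8$, although $\beta_\tau(t-w^*,u+a/2)\ge1$.

In the remaining two cases, $\phi$ has peaks of height $3/4$ at $\pm1/4$. We apply Lemma 3 with $\zeta=16na^2h^d$ and with a power of two $m$ such that
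$$(a/t)^{1/\kappa}\le\rho:=smh<2(a/t)^{1/\kappa}.$$
This is possible for large $n$ because $\gamma<\kappa$.

**Curves.** Let $\phi(x_1)=t-a+|x_1|^\kappa$ near zero, so $\beta_{\tau_0}(t-a/2,u+w^*)=2$. Take $s=1$ and
$$\vartheta(x)=4aH(x_1/h,x'/h).$$
On the rescaled graph, $\vartheta\ge2a$ for $|x_1|\le\rho$. For $\rho\le|x_1|\le2\rho$, we have $\vartheta\ge0$ and $\tau_0\ge t+a$ there.

The ends of this curve connect to the two peaks through the unperturbed region, above level $t$. The set above level $u$ is unchanged. Hence every alternative has count one.

Since $\zeta^2\Lambda$ is arbitrarily small for small $c$, (7) and Lemma 3 give $\chi^2\le0.04$. Thus $\underline\beta\le1$ with probability at least $0.8$ under $\tau_0$.

**Walls.** Let $\phi=t+a$ on $[-1/8,1/8]$, and let $\psi(x')=1-\|x'\|_2^\kappa$ near zero. Then $\beta_{\tau_0}(t+a/2,u-w^*)=1$. Take $s=\lceil(\log n)^{1/(d-1)}\rceil$ and
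$$\vartheta(x)=-4aH\big(x'/h,(x_1-z)/h\big).$$
Here $z$ is uniform over $\asymp1/\rho$ positions in $[-1/16,1/16]$, spaced so that perturbations at different positions have disjoint supports.

On the hypersurface $x_1=z+h\Gamma(x'/h)$, we have $\vartheta\le-2a$ when $|x'|\le\rho$. Elsewhere on it, $\vartheta\le0$ and $\tau_0\le(t+a)(1-a/t)<t$. It separates the two peaks, so every alternative has count at least two.

By the definition of $r_{d-1}$,
$$\zeta^2\Lambda\asymp\big(na^Ds^{-(d-2)/2}\big)^2\asymp c^{2D}.$$
Only pairs with equal positions contribute to $\chi^2$ in (7). Lemma 3 gives
$$\chi^2\le C\rho\exp(Cc^{2D}\log n).$$
This tends to zero for small $c$, because $\rho$ is polynomially small in $n$. Thus $\overline\beta\ge2$ with probability at least $0.8$ under $\tau_0$.

For $d=2$, use $s=1$ and $a=c(n\log n)^{-\gamma/(2\gamma+2)}$ in both graph constructions. Then $\Lambda\le C\log^2n$ and $\zeta\le16c^2/\log n$, so again $\chi^2\le0.04$ for small $c$.

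In every case the sandwich fails with probability at least $0.8$ when $w_k=a/2$. Replacing $c$ by $c/2$ completes the proof. ∎

**Sharpness in Corollary 2.** Take any one realization of each construction above, with arbitrary small $a$ and with $s=1$. The perturbation is bounded by $4a$. Its support has volume at most $C\rho^kh^{d-k}$, where $\rho\asymp a^{1/\kappa}$ and $h=a^{1/\gamma}$. Its $L^q(P_X)$ norm $r$ thus satisfies
$$r^q\le Ca^{q+k/\kappa+(d-k)/\gamma}.$$
Let $f=\tau_0$ and let $g$ be the perturbed effect, exchanging their roles for blocks. The counts computed above violate the sandwich with $w_k=a/2$, even when the other widths equal $w^*$. ∎
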